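# Cycles and Chaos of Alternating Best Response in Convex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f(x,y)$ be $m_x$-strongly convex in $x$, $m_y$-strongly concave in $y$ and $(L_x,L_{xy},L_y)$-smooth. Wang and Li [1] showed that alternating best response is a contraction when $\theta=L_{xy}^2/(m_xm_y)<1$. We ask which motions become possible as $\theta$ passes $1$. At $\theta=1$, every orbit converges to a cycle of period at most two. For every $\theta>1$, two rounds of best response can locally reproduce any smooth map with Lipschitz constant below $\theta^2$, and the supremum of the topological entropy in dimension $d$ is $d\ln\theta$. Odd periods are delayed: period $p$ first appears at $\theta=1+\Theta(1/p)$. When the coupling is bilinear, we determine the set of possible even periods exactly, for all values of the five parameters. With unrestricted smoothness constants, the bilinear threshold is $1+\sin(2\pi/p)$ for an even period $p\ge4$, and $3$ for period three.

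## 1 Introduction

The most direct way to attack the problem $\min_x\max_y f(x,y)$ is to let the players optimize in turn:

$$y_t=Y(x_t):=\arg\max_y f(x_t,y),\qquad x_{t+1}=X(y_t):=\arg\min_x f(x,y_t).\tag{1}$$

We call $T=X\circ Y$ the *alternating best response map*. Wang and Li [1] consider it on the class of strongly convex-strongly concave functions with separate smoothness constants $L_x,L_{xy},L_y$. Only three ratios matter for (1):

$$\kappa_x=\frac{L_x}{m_x},\qquad \kappa_y=\frac{L_y}{m_y},\qquad \theta=\frac{L_{xy}^2}{m_xm_y}.$$

They observe that $T$ is $\theta$-Lipschitz, so that (1) converges when $\theta<1$. Their Proximal Best Response algorithm adds proximal terms until this condition holds.

What can (1) do when the condition fails? One might expect only overshooting. If $f$ is quadratic, the linear part of $T$ is diagonalizable with eigenvalues in $[-\theta,0]$, so every bounded orbit approaches a cycle of period at most two. In continuous time, best response converges in convex-concave games whatever the interaction [2].

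We show that this expectation is wrong for every $\theta>1$, and we find how much interaction each kind of motion requires. The results are as follows; Table 1 collects the thresholds.

1. At $\theta=1$, all orbits converge to cycles of period at most two. A cycle of odd period $p\ge3$ requires $\theta\ge(p/(p-1))^2$ (Theorem 1).
2. For every $\theta>1$, the map $T^2$ can contain a rescaled copy of any smooth map with Lipschitz constant below $\theta^2$ (Theorem 2). Every even period occurs, and chaos occurs even with scalar players (Corollaries 1 and 2).
3. For bilinear coupling, an even period $p\ge4$ is possible **if and only if**
$$\sin(2\pi/p)\le\Lambda(\kappa_x,\kappa_y,\theta),$$
where $\Lambda$ is given in (3) (Theorem 3). For example, if $\kappa_x=\kappa_y=2$ and $\theta\ge2$, the possible even periods are exactly $2,52,54,56,\dots$. Although short cycles are excluded, a horseshoe is possible whenever $\min\{\kappa_x,\kappa_y,\theta\}>1$ (Theorem 4).

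| Period $p$ | General coupling | Bilinear coupling |
|---|---|---|
| $2$ | $1$ | $1$ |
| even, $p\ge4$ | $1$ | $1+\sin(2\pi/p)$ |
| $3$ | between $9/4$ and $3$ | $3$ |
| odd, $p\ge5$ | $1+\Theta(1/p)$, at most $3$ | $1+\Theta(1/p)$, at most $3$ |

*Table 1: The infimum of $\theta$ over games with a cycle of period $p$, with no restriction on $\kappa_x,\kappa_y$ or the dimension.*

## 2 Preliminaries

Replacing $f$ by $f(x/\sqrt{m_x},y/\sqrt{m_y})$ conjugates $T$ by a dilation and preserves $\kappa_x,\kappa_y,\theta$. We therefore set $m_x=m_y=1$.

**Definition 1.** The class $\mathcal F(\kappa_x,\kappa_y,\theta)$ consists of the differentiable functions $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$, for arbitrary $n$ and $m$, such that

1. each $f(\cdot,y)$ is $1$-strongly convex and $\kappa_x$-smooth;
2. each $-f(x,\cdot)$ is $1$-strongly convex and $\kappa_y$-smooth;
3. each $\nabla_xf(x,\cdot)$ and each $\nabla_yf(\cdot,y)$ is $\sqrt\theta$-Lipschitz.

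**Definition 2.** The *bilinear* subclass $\mathcal B(\kappa_x,\kappa_y,\theta)$ consists of the members of the form $f(x,y)=g(x)+x^TBy-h(y)$.

Both classes grow with their parameters. We refer to their members as games.

**Definition 3.** A *cycle of period $p$* is an orbit of $T$ with minimal period $p$. A class *admits* period $p$ if one of its games has such a cycle. A game has a *horseshoe* if some iterate of $T$, restricted to a compact invariant set, is topologically conjugate to the full shift on two symbols.

## 3 Related Work

Work following [1] has concentrated on complexity. It includes optimal gradient methods for bilinear coupling [3] and methods whose communication cost depends only on the interaction [4]. For the undamped iteration (1) on this class, we know of no earlier analysis beyond the contraction regime and the quadratic case.

Best response can be chaotic in general-sum games, as Rand [5] and Dana and Montrucchio [6] showed for duopolies. There each player's response is prescribed through a separate payoff. Here one convex-concave function must produce both. Boldrin and Montrucchio [7] realize arbitrary smooth maps as optimal growth policies, and our Lemma 1 localizes their device of a payoff $\langle y,\Psi(x)\rangle$ corrected by large quadratic terms. The closest precedent for our question is the exact bound on the discount factor compatible with period three in optimal growth [8, 9]. For zero-sum games, Cheung and Piliouras [10] proved Lyapunov chaos for multiplicative weights.

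Cycles also serve as counterexamples in optimization. Lessard, Recht and Packard [11] gave one for the heavy-ball method. Goujaud, Taylor and Dieuleveut [12] studied its cycles through roots of unity and the interpolation theorem of [13]. We borrow both tools. Our necessary condition for bilinear games is a frequency-domain multiplier argument in the tradition of Zames and Falb [14]. The new step is an inequality for two coupled nonlinearities (Lemma 2) that is sharp for every even period.

## 4 Immediate Onset of Chaos in General Cases

### 4.1 The Critical Case and Odd Periods

Start with the game

$$f_0(x,y)=\tfrac12\|x\|^2+\langle x,y\rangle-\tfrac12\|y\|^2.\tag{2}$$

It has $\theta=1$ and $T(x)=-x$, so every nonzero point has period two. When $\theta$ is close to $1$, every cycle resembles this oscillation: on average, $x_{t+2}$ is much closer to $x_t$ than $x_{t+1}$ is. A cycle of odd period must slowly exchange the two ends of the oscillation, so it must be long.

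**Theorem 1.** *Let $f\in\mathcal F(\kappa_x,\kappa_y,\theta)$.*

1. *If $\theta\le1$, then from every starting point $x_{2t}$ converges to a fixed point of $T^2$.*
2. *If $T$ has a cycle of odd period $p\ge3$, then $\theta\ge(p/(p-1))^2$.*

The proof is in Appendix B.

### 4.2 Universality of Two Rounds

A cycle of period two of $f_0$ visits the four profiles $(\pm e,\pm e)$, where $e$ is a unit vector. Only one player optimizes at each of them. We can therefore prescribe that player's response near the profile, and restore convexity by adding curvature for the idle player. If the modification is switched off slowly, over many length scales, it changes the moduli and the interaction by arbitrarily little.

**Theorem 2.** *Let $\theta>1$ and $R>0$, and let $\Phi:\mathbb R^d\to\mathbb R^d$ be a $C^\infty$ map with Lipschitz constant less than $\theta^2$. There are finite $\kappa_x,\kappa_y$, a $C^\infty$ game $f\in\mathcal F(\kappa_x,\kappa_y,\theta)$ on $\mathbb R^d\times\mathbb R^d$, a point $\bar x$ and a number $\eta>0$ such that*

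$$T^2(\bar x+\eta u)=\bar x+\eta\,\Phi(u)\qquad\text{for all }\|u\|\le R.$$

The proof is in Appendix C. The constant $\theta^2$ cannot be increased, because $T^2$ is $\theta^2$-Lipschitz. The copy of $\Phi$ fills a full-dimensional ball. Hence an attractor of $\Phi$ in the interior of the ball gives an attractor of (1) with an open basin.

### 4.3 Implications of Theorem 2

When $\Phi$ is linear, the construction needs almost no added curvature. This settles the even periods for all parameter values.

**Corollary 1.** *If $\min\{\kappa_x,\kappa_y,\theta\}>1$, then $\mathcal F(\kappa_x,\kappa_y,\theta)$ admits every even period. Otherwise it admits no period $p\ge3$.*

Taking $\Phi$ to be a product of interval maps gives the exact amount of chaos.

**Corollary 2.** *Fix $\theta>1$ and $d\ge1$. Over all games on $\mathbb R^d\times\mathbb R^d$ in $\bigcup_{\kappa_x,\kappa_y}\mathcal F(\kappa_x,\kappa_y,\theta)$ and all compact forward-invariant sets, the supremum of the topological entropy of $T$ is $d\ln\theta$.*

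Both corollaries are proved in Appendix D.

## 5 Exact Thresholds in Bilinear Cases

The construction above uses different interaction matrices at the four profiles. A bilinear game has only one, and (1) becomes

$$\nabla h(y_t)=B^Tx_t,\qquad\nabla g(x_{t+1})=-By_t.$$

Any rotation must now be produced by the two gradient maps.

### 5.1 Turning Angles

Let $h$ be $1$-strongly convex and $\kappa$-smooth. If $\nabla h$ stretches a displacement by the factor $a\in[1,\kappa]$, then by Fact 3 it turns that displacement through an angle whose cosine is at least

$$c_\kappa(a):=\frac{\kappa/a+a}{\kappa+1}.$$

The tangent of this angle is thus at most

$$\tau_\kappa(a):=\sqrt{c_\kappa(a)^{-2}-1}=\frac{\sqrt{(a^2-1)(\kappa^2-a^2)}}{\kappa+a^2}.$$

A best response inverts a gradient, so it shrinks a displacement whenever it turns it. Along a cycle, the interaction must make up for this shrinkage. For $\theta\ge1$, call $(a,b)$ *feasible* if $1\le a\le\kappa_x$, $1\le b\le\kappa_y$ and $ab\le\theta$. Define

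$$\Lambda(\kappa_x,\kappa_y,\theta):=\max_{(a,b)\text{ feasible}}\ \tau_{\kappa_x}(a)\,\tau_{\kappa_y}(b).\tag{3}$$

For equal condition numbers there is a closed form (Appendix E.4):

$$\Lambda(\kappa,\kappa,\theta)=\frac{(\vartheta-1)(\kappa^2-\vartheta)}{(\kappa+\vartheta)^2},\qquad\vartheta=\min\{\theta,\kappa\}.\tag{4}$$

### 5.2 Cycles and Horseshoes

**Theorem 3.** *Let $\theta\ge1$, $\mathcal B=\mathcal B(\kappa_x,\kappa_y,\theta)$ and $\Lambda=\Lambda(\kappa_x,\kappa_y,\theta)$.*

1. *For even $p\ge4$, the class $\mathcal B$ admits period $p$ if and only if $\sin(2\pi/p)\le\Lambda$.*
2. *For odd $p\ge3$, it admits period $p$ only if $\sin(\pi/p)\le\Lambda$. It does admit period $p$ if some feasible $(a,b)$ satisfies*
$$\max\{c_{\kappa_x}(a),c_{\kappa_y}(b)\}\le\max\{1-2\pi/p,\ 1/\sqrt3\}.$$

*The necessary conditions hold in every dimension. The examples need at most six variables per player.*

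The proof is in Appendix E. The example in the introduction follows from $\Lambda(2,2,\theta)=1/8$ for $\theta\ge2$. Letting the condition numbers grow gives the following thresholds.

**Corollary 3.** *Let $\theta_p$ be the infimum of those $\theta$ for which some $\mathcal B(\kappa_x,\kappa_y,\theta)$ admits period $p$. Then $\theta_2=1$, $\theta_3=3$, and $\theta_p=1+\sin(2\pi/p)$ for even $p\ge4$. For odd $p\ge5$,*

$$\Bigl(\frac p{p-1}\Bigr)^2\le\theta_p\le\max\{1-2\pi/p,\ 1/\sqrt3\}^{-2}.$$

Thus, after period two, the even periods become available in decreasing order of length. Once period three is available for some $\theta$, all periods are available for every larger $\theta$. Chaos does not wait for the short cycles, because a long cycle offers many separate places at which to modify $g$ and $h$.

**Theorem 4.** *The class $\mathcal B(\kappa_x,\kappa_y,\theta)$ contains a game with a horseshoe if and only if $\min\{\kappa_x,\kappa_y,\theta\}>1$. Six variables per player suffice.*

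The proof is in Appendix F.

## 6 Conclusion

The boundary $L_{xy}^2=m_xm_y$ of the contraction regime is also the boundary of chaos for alternating best response. General coupling permits every even period immediately beyond it. Bilinear coupling permits period two and exactly those even $p\ge4$ with $\sin(2\pi/p)\le\Lambda$.

For odd periods, apart from period three with bilinear coupling, we have determined the distance of the threshold from $1$ only up to a constant factor. The exact values remain open.

## Appendix A: Some Useful Properties

Throughout, $f\in\mathcal F(\kappa_x,\kappa_y,\theta)$.

**Fact 1** ([1, Fact 1]). The maps $X$ and $Y$ are $\sqrt\theta$-Lipschitz. The $x$-component of the saddle point is a fixed point of $T$.

**Fact 2.** $|f(x,y)-f(x,y')-f(x',y)+f(x',y')|\le\sqrt\theta\,\|x-x'\|\,\|y-y'\|$.

*Proof.* The gradient of $f(\cdot,y)-f(\cdot,y')$ has norm at most $\sqrt\theta\|y-y'\|$. ∎

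**Fact 3** ([13, Theorem 4]). Let $\kappa>1$ and $k=(\kappa-1)/(\kappa+1)$, and let $(y_i,q_i,h_i)$ be a family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. There is a $1$-strongly convex, $\kappa$-smooth function $h$ with $h(y_i)=h_i$ and $\nabla h(y_i)=q_i$ if and only if, for all $i,j$,

$$k\,\bigl|2(h_j-h_i)-\langle q_i+q_j,\Delta y\rangle\bigr|\le\langle\Delta q,\Delta y\rangle-\frac{\kappa\|\Delta y\|^2+\|\Delta q\|^2}{\kappa+1},\tag{5}$$

where $\Delta y=y_j-y_i$ and $\Delta q=q_j-q_i$.

Condition (5) is a rearrangement of the usual inequality

$$h_j-h_i-\langle q_i,\Delta y\rangle-\tfrac12\|\Delta y\|^2\ge\frac{\|\Delta q-\Delta y\|^2}{2(\kappa-1)},$$

taken in both orders. The theorem is stated in [13] for finite families. The general case follows by exhausting a countable dense subfamily and applying the Arzelà–Ascoli theorem. We write $k_x,k_y$ for the values of $k$ at $\kappa_x,\kappa_y$.

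**Fact 4.** Given a ball in a Euclidean space and $\epsilon>0$, there is a smooth, compactly supported function $\chi$ with values in $[0,1]$ that equals $1$ on the ball and satisfies

$$(1+\|u\|)\|\nabla\chi(u)\|+(1+\|u\|)^2\|\nabla^2\chi(u)\|\le\epsilon.$$

*Proof.* Take $\chi(u)=\chi_0(N^{-1}\ln(1+\|u\|^2))$ with $N$ large. Here $\chi_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$. ∎

We call such functions *slow cutoffs*.

## Appendix B: Proof of Theorem 1

Enlarging $\theta$ if necessary, assume $\theta\ge1$. Consider a cycle, and let sums run over one period. For $n\in\mathbb Z$ put

$$F(n)=\sum_tf(x_{t+n},y_t),\qquad E(n)=\tfrac12\sum_t\bigl(\|x_{t+n}-x_t\|^2+\|y_{t+n}-y_t\|^2\bigr),$$

$$W(n)=F(0)-F(n)+F(1-n)-F(1).$$

By definition,

$$W(0)=0,\qquad W(n)+W(1-n)=W(1).\tag{6}$$

The point $y_{t+n}$ maximizes $f(x_{t+n},\cdot)$, and $x_{t+1}$ minimizes $f(\cdot,y_t)$. Strong concavity and strong convexity give

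$$F(0)-F(n)\ge\tfrac12\sum_t\|y_{t+n}-y_t\|^2,\qquad F(1-n)-F(1)\ge\tfrac12\sum_t\|x_{t+n}-x_t\|^2.$$

Hence $W(n)\ge E(n)$. On the other hand,

$$W(n)+W(-n)=[2F(0)-F(n)-F(-n)]+[F(1+n)+F(1-n)-2F(1)].$$

The first bracket is a sum of mixed differences over the rectangles $\{x_t,x_{t+n}\}\times\{y_t,y_{t+n}\}$. The second is such a sum over $\{x_{t+1},x_{t+n+1}\}\times\{y_t,y_{t+n}\}$. By Fact 2, each bracket is at most $\sqrt\theta\,E(n)$. With $K=2\sqrt\theta-1\ge1$, we obtain

$$W(-n)\le K\,W(n)\qquad\text{for all }n\in\mathbb Z.\tag{7}$$

Applying (6) and (7) twice each,

$$\begin{aligned}W(n+2)&=W(1)-W(-n-1)\le W(1)-\frac{W(n+1)}K\\&=\Bigl(1-\frac1K\Bigr)W(1)+\frac{W(-n)}K\le\Bigl(1-\frac1K\Bigr)W(1)+W(n).\end{aligned}\tag{8}$$

If $p\ge3$ is odd, summing (8) over $n=0,2,\dots,p-1$ gives

$$W(1)=W(p+1)\le\frac{p+1}2\Bigl(1-\frac1K\Bigr)W(1).$$

Since $W(1)\ge E(1)>0$, we get $K\ge(p+1)/(p-1)$, that is, $\sqrt\theta\ge p/(p-1)$. This proves part 2.

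For part 1, let $\theta=1$ and take any orbit. By Fact 1, $T$ is nonexpansive and the orbit is bounded. Define $F,E,W$ by sums over $3\le t\le N$. A shift of the summation index by a bounded amount now changes a sum by $O(1)$, uniformly in $N$. The argument above, with $K=1$ and $n=0$ in (8), yields $E(2)\le W(2)+O(1)\le O(1)$. Therefore $x_{t+2}-x_t\to0$.

Any limit point $\bar x$ of $(x_{2t})$ is then fixed by $T^2$. Since $\|x_{2t}-\bar x\|$ is nonincreasing, $x_{2t}\to\bar x$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 1.** *Let $\Psi:\mathbb R^d\to\mathbb R^d$ be smooth and $\ell$-Lipschitz with $\ell\ge1$, and let $R,\epsilon>0$. There is a smooth, compactly supported $r(u,v)$ such that $\tilde f=f_0+r$ satisfies*

$$\nabla^2_{uu}\tilde f\succeq(1-\epsilon)I,\qquad-\nabla^2_{vv}\tilde f\succeq(1-\epsilon)I,\qquad\|\nabla^2_{uv}\tilde f\|\le\ell+\epsilon,$$

*and $\nabla_v\tilde f(u,\Psi(u))=0$ for $\|u\|\le R$. If $\Psi$ is linear, both diagonal blocks can also be made to have norm at most $1+\epsilon$.*

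*Proof.* All cutoffs below are slow cutoffs, and all equal $1$ near the relevant part of the graph $\{(u,\Psi(u)):\|u\|\le R\}$. We write $o(1)$ for terms that can be made uniformly as small as desired.

If $\Psi$ is linear, take $r=\chi(u,v)\langle v,\Psi u-u\rangle$. The diagonal Hessian blocks of $r$ are $o(1)$. The mixed block $D_u\nabla_v\tilde f$ is $(1-\chi)I+\chi\Psi+o(1)$.

In general, we choose four cutoffs in order. First put $\psi(u)=\chi_1(u)(\Psi(u)-u)$. Since $\|\Psi(u)-u\|=O(1+\|u\|)$, we have $D\psi=\chi_1(D\Psi-I)+o(1)$.

Next put $r_1=\chi_2(v)\langle v,\psi(u)\rangle$. The functions $\psi$ and $D\psi$ are bounded and already fixed, so

$$\nabla^2_{vv}r_1=o(1),\qquad D_u\nabla_v(f_0+r_1)=(1-\chi_1\chi_2)I+\chi_1\chi_2D\Psi+o(1).$$

Because $r_1$ has compact support, $\nabla^2_{uu}r_1\succeq-MI$ for some $M\ge0$. Put $r_2=\frac M2\chi_3(u)\chi_4(v)\|u\|^2$, with $\chi_3\chi_4=1$ on the support of $r_1$. Choosing $\chi_3$ after $M$ gives $\nabla^2_{uu}r_2=M\chi_3\chi_4I+o(1)$. Choosing $\chi_4$ last makes the other Hessian blocks of $r_2$ equal to $o(1)$. Thus $r=r_1+r_2$ has the stated Hessian bounds.

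In both cases, $\nabla_v\tilde f=\Psi(u)-v$ near the graph. ∎

*Proof of Theorem 2.* Choose $1\le\ell<\sqrt\theta$ such that $\Phi$ is $\ell^4$-Lipschitz. Let $\Psi_0=\Phi/\ell^3$ and $\Psi_1=\Psi_2=\Psi_3=\ell I$. Apply Lemma 1 to each $\Psi_j$ to obtain $r_j$, using a radius that covers the successive images of the ball $\|u\|\le R$.

Let $J(x,y)=(y,-x)$, so that $f_0\circ J=-f_0$. Fix a unit vector $e$, and for $z=(x,y)$ define

$$f(z)=f_0(z)+\eta^2\sum_{j=0}^3(-1)^j\,r_j\Bigl(\frac{J^jz-(e,e)}\eta\Bigr).\tag{9}$$

For small $\eta$, the four terms are supported in disjoint neighborhoods of $(e,e)$, $(-e,e)$, $(-e,-e)$ and $(e,-e)$. The scaling preserves Hessian bounds, and $J$ combined with a sign change exchanges the players. So $f$ has bounded Hessian, moduli at least $1-\epsilon$, and interaction at most $\ell+\epsilon$. For small $\epsilon$, we have $(\ell+\epsilon)^2/(1-\epsilon)^2\le\theta$.

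A stationary point of a player's objective is that player's best response. Since $\nabla_yf_0(e+\eta u,e+\eta v)=\eta(u-v)$, Lemma 1 gives, for small $\eta$ and $u$ in the chosen balls,

$$\begin{aligned}Y(e+\eta u)&=e+\eta\Psi_0(u),&X(e+\eta u)&=-e-\eta\Psi_1(u),\\Y(-e-\eta u)&=-e-\eta\Psi_2(u),&X(-e-\eta u)&=e+\eta\Psi_3(u).\end{aligned}$$

Composing these maps gives $T^2(e+\eta u)=e+\eta\Phi(u)$. A final dilation normalizes the moduli to $1$. ∎

## Appendix D: Implications of Theorem 2

*Proof of Corollary 1.* Suppose all three parameters exceed $1$, and let $p$ be even. Use (9) with $d=2$ and $\ell=1$. Take $\Psi_0$ to be the rotation through $4\pi/p$, and $\Psi_1=\Psi_2=\Psi_3=I$. By the linear case of Lemma 1, all three ratios of this game tend to $1$ as $\epsilon\to0$. After normalization it therefore lies in the class.

A point $e+\eta u$ with $0<\|u\|\le R$ has period $p/2$ under $T^2$. Its orbit under $T$ alternates between disjoint neighborhoods of $e$ and $-e$, so its period under $T$ is $p$.

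Conversely, the case $\theta\le1$ is covered by Theorem 1. Let $\theta>1$ and $\kappa_y=1$. Then $f(x,y)=g(x)+\langle y,\Psi(x)\rangle-\frac12\|y\|^2$ for some $g$ and $\Psi$. Replacing $y$ by $sy$ and letting $s\to\pm\infty$ shows that $\langle y,\Psi(\cdot)\rangle$ is both convex and concave. Hence $\Psi$ is affine and $f$ is bilinear. Here $\Lambda=0$, so Theorem 3, whose proof does not use this corollary, excludes all $p\ge3$. The case $\kappa_x=1$ is symmetric. ∎

*Proof of Corollary 2.* A $\theta$-Lipschitz self-map of a compact subset of $\mathbb R^d$ has entropy at most $d\ln\theta$ [15, Theorem 3.2.9].

For the lower bound we use two results on continuous interval maps [16, Chapter 4]. A piecewise linear map with slopes $\pm s$, where $s>1$, has entropy $\ln s$. Also, entropy is lower semicontinuous under uniform convergence.

Take such a self-map of $[0,1]$ with $s<\theta^2$, extend it by constants, and mollify. This gives smooth $s$-Lipschitz maps $\mathbb R\to[0,1]$ with entropy arbitrarily close to $\ln s$. Let $\Phi$ be the $d$-fold product of one of them. By Theorem 2, $T^2$ contains a copy of $\Phi$ on $[0,1]^d$. On the union of this copy and its image under $T$, the entropy of $T$ is at least half that of $\Phi$, which is arbitrarily close to $\frac d2\ln s$. Now let $s\uparrow\theta^2$. ∎

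## Appendix E: Proof of Theorem 3

### E.1 A Trigonometric Inequality

**Lemma 2.** *Let $c,c'\in(0,1)$, $A=1-c^2$ and $A'=1-c'^2$. Let $\gamma+\gamma'+\varphi=\pi$, and assume $AA'\le c^2c'^2\sin^2\varphi$. Then, with $\xi=\cot\varphi$,*

$$\frac{A'}c\bigl(\cos\gamma+A\xi\sin\gamma\bigr)+\frac A{c'}\bigl(\cos\gamma'+A'\xi\sin\gamma'\bigr)\le A+A'.$$

*Proof.* Set $\rho=A'/c$, $\rho'=A/c'$, $P=\rho A$, $P'=\rho'A'$ and

$$Z=\frac{1-A-A'}{AA'}.$$

The hypothesis is equivalent to $\xi^2\le Z$. We also have $\rho\rho'-P\rho'-P'\rho=PP'Z$.

Since $e^{-i\gamma'}=-e^{i\varphi}e^{i\gamma}$, the left side of the claim is $\operatorname{Re}(e^{i\gamma}\zeta)$, where

$$\zeta=\rho-iP\xi-(\rho'+iP'\xi)e^{i\varphi}.$$

Using $\xi\sin\varphi=\cos\varphi$,

$$\begin{aligned}|\zeta|^2&=\rho^2+\rho'^2+(P^2+P'^2)\xi^2-2PP'(Z-\xi^2)\cos\varphi\\&=\rho^2(1+A^2Z)+\rho'^2(1+A'^2Z)-(Z-\xi^2)(P^2+P'^2+2PP'\cos\varphi).\end{aligned}$$

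The subtracted term is nonnegative. Since $1+A^2Z=(A+A')c^2/A'$, the first term equals $A'(A+A')$. Likewise the second equals $A(A+A')$. Hence $|\zeta|\le A+A'$. ∎

### E.2 Necessity

Let $s_p=\sin(2\pi/p)$ for even $p$, and $s_p=\sin(\pi/p)$ for odd $p$. Suppose a game in $\mathcal B$ has a cycle of period $p\ge3$ and that $\Lambda<s_p$. By compactness of the feasible set, $\Lambda$ is upper semicontinuous in $(\kappa_x,\kappa_y)$. We may therefore enlarge these parameters slightly and assume $\kappa_x,\kappa_y>1$.

**Fourier expansion.** Write $x_t=\sum_\lambda\hat x_\lambda\lambda^t$ and $y_t=\sum_\lambda\hat y_\lambda\lambda^t$, where $\lambda$ ranges over the $p$-th roots of unity. Put $z_\lambda=\hat x_\lambda^TB\,\overline{\hat y_\lambda}$. Then

$$G(n):=\frac1p\sum_tx_{t+n}^TBy_t=\sum_\lambda\operatorname{Re}(z_\lambda\lambda^n)=\sum_\lambda|z_\lambda|\cos(n\varphi_\lambda+\gamma_\lambda),$$

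with $\varphi_\lambda=|\arg\lambda|\in[0,\pi]$ and suitable real $\gamma_\lambda$. The number $G(n)$ is the average of $\langle\nabla h(y_{t+n}),y_t\rangle$. The average of $\langle\nabla g(x_{t+n}),x_t\rangle$ is

$$-G(1-n)=\sum_\lambda|z_\lambda|\cos(n\varphi_\lambda+\gamma'_\lambda),\qquad\gamma'_\lambda=\pi-\varphi_\lambda-\gamma_\lambda.\tag{10}$$

Let $U,V,Q$ be the root mean squares over $t$ of $\|x_{t+2}-x_t\|$, $\|y_{t+2}-y_t\|$ and $\|B^T(x_{t+2}-x_t)\|$, respectively. Since $p\ge3$, both $U$ and $V$ are positive. Define

$$\omega_\lambda=|\lambda^2-1|^2|z_\lambda|=4\sin^2\varphi_\lambda\,|z_\lambda|,\qquad N=\sum_\lambda\omega_\lambda.$$

Parseval's identity and the Cauchy–Schwarz inequality give

$$N\le\sqrt\theta\,UV,\qquad N\le QV.\tag{11}$$

**Comparing times $t$ and $t+2$.** Apply (5) to $h$ at $y_t$ and $y_{t+2}$, and average over $t$. After the triangle inequality, the function values telescope, leaving

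$$2G(0)-G(2)-G(-2)-k_y|G(-2)-G(2)|\ge\frac{\kappa_yV^2+Q^2}{\kappa_y+1}.$$

Here

$$2G(0)-G(2)-G(-2)=\sum_{\lambda\ne\pm1}\omega_\lambda\cos\gamma_\lambda,\qquad G(-2)-G(2)=\sum_{\lambda\ne\pm1}\omega_\lambda\cot\varphi_\lambda\sin\gamma_\lambda.$$

In particular $N>0$. Let $\mathbb E$ denote the average with weights $\omega_\lambda/N$, and put $a=N/U^2$ and $b=N/V^2$. By (11), $ab\le\theta$ and $Q^2/N\ge b$. Dividing by $N$ gives the first inequality below. The same argument for $g$, using (10), gives the second:

$$\begin{aligned}\mathbb E\cos\gamma-k_y\,|\mathbb E(\cot\varphi\sin\gamma)|&\ge c_y:=c_{\kappa_y}(b),\\\mathbb E\cos\gamma'-k_x\,|\mathbb E(\cot\varphi\sin\gamma')|&\ge c_x:=c_{\kappa_x}(a).\end{aligned}\tag{12}$$

**The contradiction.** By (12), $c_x,c_y\le1$. This means $a\in[1,\kappa_x]$ and $b\in[1,\kappa_y]$, so $(a,b)$ is feasible. Since $\Lambda<s_p$,

$$(1-c_x^2)(1-c_y^2)<c_x^2c_y^2s_p^2.$$

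The AM–GM inequality gives $c_\kappa\ge2\sqrt\kappa/(\kappa+1)$. Hence $1-c_y^2\le k_y^2<k_y$, and likewise for $x$. We can therefore choose positive $c<c_y$ and $c'<c_x$ such that $A=1-c^2$ and $A'=1-c'^2$ satisfy

$$A\le k_y,\qquad A'\le k_x,\qquad AA'\le c^2c'^2s_p^2.$$

Every $p$-th root of unity $\lambda\ne\pm1$ has $\sin\varphi_\lambda\ge s_p$, so Lemma 2 applies to every frequency of positive weight. But (12) gives

$$\mathbb E(\cos\gamma+A\cot\varphi\sin\gamma)>c,\qquad\mathbb E(\cos\gamma'+A'\cot\varphi\sin\gamma')>c'.$$

Thus the average of the left side in Lemma 2 exceeds $A'+A$, a contradiction. ∎

### E.3 Construction of Cycles

Fix a feasible $(a,b)$ such that $c_x=c_{\kappa_x}(a)<1$ and $c_y=c_{\kappa_y}(b)<1$. This forces $\kappa_x,\kappa_y>1$.

**Lemma 3.** *For $j=1,\dots,r$, let $\varphi_j\in\frac{2\pi}p\mathbb Z$ and $\mu_j\in\mathbb C\setminus\{0\}$, with $\varphi_1=2\pi/p$. Put $\mu_j'=-\overline{\mu_j}\,e^{-i\varphi_j}$. Suppose that for every integer $n$,*

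$$\sum_j(1-\cos n\varphi_j)\bigl(\operatorname{Re}\mu_j-c_y|\mu_j|\bigr)\ge\Bigl|\sum_j\sin(n\varphi_j)\operatorname{Im}\mu_j\Bigr|,\tag{13}$$

*and that the same holds with $(\mu_j',c_x)$ in place of $(\mu_j,c_y)$. Then a game in $\mathcal B$ on $\mathbb R^{2r}\times\mathbb R^{2r}$ has a cycle of period $p$.*

*Proof.* Write $\mu_j=w_je^{i\gamma_j}$ with $w_j>0$. In $\mathbb C^r\cong\mathbb R^{2r}$, set $B=\sqrt{ab}\,I$ and

$$x_t=a^{-1/2}\bigl(\sqrt{w_j}\,e^{i(t\varphi_j+\gamma_j)}\bigr)_j,\qquad y_t=b^{-1/2}\bigl(\sqrt{w_j}\,e^{it\varphi_j}\bigr)_j.$$

Consider the triples $(y_t,q_t,0)$ with $q_t=Bx_t$. For the pair $(t,t+n)$, put $S=2\sum_jw_j(1-\cos n\varphi_j)$. Then $\|\Delta y\|^2=S/b$ and $\|\Delta q\|^2=bS$. Also,

$$\langle\Delta q,\Delta y\rangle=2\sum_j(1-\cos n\varphi_j)\operatorname{Re}\mu_j,\qquad\langle q_t+q_{t+n},\Delta y\rangle=2\sum_j\sin(n\varphi_j)\operatorname{Im}\mu_j.$$

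Since $k_y\le1$, (13) implies (5). Fact 3 provides $h$ with $\nabla h(y_t)=B^Tx_t$.

For the triples $(x_{t+1},-By_t,0)$, the same computation holds with $a$ in place of $b$ and, as in (10), $\mu_j'$ in place of $\mu_j$. This provides $g$ with $\nabla g(x_{t+1})=-By_t$. So $(x_t)$ is an orbit, and its first coordinate has minimal period $p$. ∎

**Even periods.** Let $\delta=2\pi/p$, and choose a feasible $(a,b)$ with $\tau_{\kappa_x}(a)\tau_{\kappa_y}(b)\ge\sin\delta$. Then $c_x,c_y<1$, and

$$(1-c_x^2)(1-c_y^2)\ge c_x^2c_y^2\sin^2\delta.\tag{14}$$

Take the frequencies $(\varphi_1,\varphi_2,\varphi_3)=(\delta,\pi-\delta,\pi)$ and the weights

$$\mu_1=\tfrac12(c_y-c_xe^{-i\delta}),\qquad\mu_2=\tfrac12(c_y+c_xe^{i\delta}),\qquad\mu_3=M>0.$$

The $\mu_j'$ are given by the same formulas with $c_x$ and $c_y$ exchanged, so it suffices to check (13). With $D=c_x^2+c_y^2$,

$$(|\mu_1|+|\mu_2|)^2=\tfrac12\Bigl(D+\sqrt{D^2-4c_x^2c_y^2\cos^2\delta}\Bigr).$$

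This is at most $1$ exactly when $1-D+c_x^2c_y^2\cos^2\delta\ge0$, which is (14).

Note that $\operatorname{Im}\mu_1=\operatorname{Im}\mu_2$ and $\operatorname{Re}(\mu_1+\mu_2)=c_y$. For even $n$, the right side of (13) therefore vanishes, and the left side is

$$(1-\cos n\delta)\,c_y\,(1-|\mu_1|-|\mu_2|)\ge0.$$

For odd $n$, the third frequency contributes $2M(1-c_y)$ to the left side and nothing to the right. So (13) holds for large $M$. This proves part 1.

For later use, note that if (14) is strict and $M$ is large, then (5) holds strictly for every pair of distinct times modulo $p$, for both players.

**Odd periods.** Let $C=\max\{c_x,c_y\}$. We choose weights with $\mu_j'=\mu_j$, so it suffices to check (13) with $C$ in place of $c_y$.

For $p=3$, take the single frequency $2\pi/3$ and $\mu_1=e^{i\pi/6}$. Condition (13) reads $\frac32(\frac{\sqrt3}2-C)\ge\frac{\sqrt3}4$, which is $C\le1/\sqrt3$.

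For $p\ge5$, put $\delta=\pi/p$, $s=\sin(\delta/2)$, $c=\cos(\delta/2)$ and $w=s/(2\cos\delta)$. Take

$$\varphi_1=2\delta,\quad\mu_1=we^{i(\pi/2-\delta)},\qquad\varphi_2=\pi-\delta,\quad\mu_2=e^{i\delta/2}.$$

Every residue modulo $p$ has an even representative, so we may assume that $n$ is even. With $u=n\delta$, condition (13) becomes

$$(1-\cos u)\bigl[c-C+2w(1+\cos u)(\sin\delta-C)\bigr]\ge(1-\cos u)\,s\,|\sin u|.$$

It holds provided that

$$c-s-\frac{2s\,(C-\sin\delta)_+}{\cos\delta}\ge C.\tag{15}$$

We check (15) in three cases.

- If $C\le1-2\delta$, use $(C-\sin\delta)_+\le1-\sin\delta\le\cos\delta$. The left side is at least $c-3s\ge1-4s\ge1-2\delta$.
- If $C\le1/\sqrt3$ and $p=5$, then $\sin\delta>C$ and $c-s>0.64>C$.
- If $C\le1/\sqrt3$ and $p\ge7$, then $c-s=\sqrt{1-\sin\delta}>0.75$. The fraction equals $\frac{\sin\delta\,(C-\sin\delta)_+}{c\cos\delta}\le\frac{C^2}{4c\cos\delta}<0.1$.

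This proves part 2. ∎

### E.4 Proof of (4) and Corollary 3

Write $\kappa=e^{2v}$ and $a=\sqrt\kappa\,e^u$. Then

$$\tau_\kappa(a)^2=\frac{\sinh(v-u)\sinh(v+u)}{\cosh^2u}.$$

This function of $u$ is even and log-concave on $(-v,v)$. For equal condition numbers, the maximum in (3) is therefore attained at $a=b=\sqrt{\min\{\theta,\kappa\}}$. This gives (4).

For $a\ge1$ we have $c_\kappa(a)\ge1/a$, and $c_\kappa(a)\to1/a$ as $\kappa\to\infty$. Consequently,

$$\tau_{\kappa_x}(a)\tau_{\kappa_y}(b)\le\sqrt{(a^2-1)(b^2-1)}\le ab-1\le\theta-1.$$

The value $\theta-1$ is approached by taking $a=b=\sqrt\theta$ and $\kappa_x,\kappa_y\to\infty$. Theorem 3 now gives $\theta_p$ for even $p\ge4$, together with the upper bounds for odd $p$. Theorem 1 gives the lower bounds for odd $p$. Fact 1 and the game $f_0$ give $\theta_2=1$.

It remains to show $\theta_3\ge3$. We use the notation of Appendix B. For $p=3$ we have $F(-1)=F(2)$, so $W(2)=F(0)-F(1)$. Let $\bar y$ be the mean of the three points $y_t$. Then $\sum_t\|y_t-\bar y\|^2=\frac13\sum_t\|y_{t+1}-y_t\|^2$, and

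$$0<E(1)=E(2)\le W(2)=\sum_t(x_t-x_{t+1})^TB(y_t-\bar y)\le\sqrt{\theta/3}\;E(1).$$

Hence $\theta\ge3$. ∎

## Appendix F: Proof of Theorem 4

A horseshoe contains cycles of unbounded period, so necessity follows from Corollary 1.

Assume that all three parameters exceed $1$. Choose $a\in(1,\kappa_x)$ and $b\in(1,\kappa_y)$ with $ab\le\theta$, and put $\sigma=\sqrt{ab}$. Let $\mathcal N$ be the set of gradients of $(b/\kappa_y)$-strongly convex, $b$-smooth functions on $\mathbb R^6$. Let $\mathcal G$ be the set of finite compositions of members of $\mathcal N$. Note that $b/\kappa_y<1<b$.

**Lemma 4.** *For every $H\in\mathcal G$ and $R>0$, there are a game in $\mathcal B(\kappa_x,\kappa_y,\theta)$ on $\mathbb R^6\times\mathbb R^6$, an integer $p\ge1$, a point $x_0$ and $\eta>0$ such that $T^p(x_0+\eta u)=x_0+\eta H(u)$ for $\|u\|\le R$.*

*Proof.* The set $\mathcal N$ contains the identity and is invariant under $H\mapsto-H(-\,\cdot)$. For every large even $p$, we can thus write

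$$H=(-H_{p-1})\circ\dots\circ(-H_0),\qquad H_t=\nabla\psi_t\in\mathcal N.$$

Take $p$ so large that (14) is strict. Let $(x_t,y_t)$ be the cycle from Appendix E.3, with $B=\sigma I$ and with (5) strict for all pairs of distinct times.

Put $h_t(v)=a\,\psi_t^*(\sigma v/a)$, where $\psi_t^*$ is the convex conjugate. This function is $1$-strongly convex and $\kappa_y$-smooth, and $\nabla h_t\bigl(\frac a\sigma H_t(u)\bigr)=\sigma u$. Define

$$\begin{aligned}\tilde h_t(y)&=\sigma\langle x_t,y-y_t\rangle+\eta^2h_t\bigl((y-y_t)/\eta\bigr),\\\tilde g_t(x)&=-\sigma\langle y_t,x-x_{t+1}\rangle+\tfrac a2\|x-x_{t+1}\|^2.\end{aligned}$$

Fix a large radius $R'$. For each $t$, prescribe the values and gradients of $\tilde h_t$ on the ball of radius $\eta R'$ about $y_t$. Two triples from the same ball satisfy (5) by Fact 3. As $\eta\to0$, the triples from the $t$-th ball converge uniformly to $(y_t,\sigma x_t,0)$. By strictness, triples from different balls also satisfy (5) for small $\eta$.

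Fact 3 now gives a single $h$ that agrees with every $\tilde h_t$ on its ball. In the same way, we obtain $g$ agreeing with $\tilde g_t$ near $x_{t+1}$. For the resulting game,

$$Y(x_t+\eta u)=y_t+\eta\tfrac a\sigma H_t(u),\qquad T(x_t+\eta u)=x_{t+1}-\eta H_t(u),$$

as long as these points lie in the prescribed balls. We choose $R'$, before $\eta$, so that this holds for $p$ consecutive steps from $\|u\|\le R$. Composing the $p$ steps proves the lemma. ∎

It remains to find a member of $\mathcal G$ with a horseshoe. Every translation lies in $\mathcal N$. Every positive definite matrix lies in $\mathcal G$, because a sufficiently high root of it lies in $\mathcal N$. Every real matrix with positive determinant is a product of positive definite matrices [17], so it too lies in $\mathcal G$.

For $\alpha>0$, let $S_\alpha$ multiply the coordinate $u_2$ by $\alpha$ when $u_2>0$, and act as the identity otherwise. This is a gradient map, and it lies in $\mathcal N$ when $\alpha$ is near $1$. Since $S_\alpha=(S_{\alpha^{1/N}})^N$, it lies in $\mathcal G$ for every $\alpha>0$.

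From now on we display only the first two coordinates and leave the others fixed. For the shear $P(u)=(u_1+10u_2,u_2)$,

$$S_{1/2}\circ P\circ S_2\circ P^{-1}(u)=(u_1+5u_2+5|u_2|,\ u_2).$$

Follow this by the affine map $v\mapsto(v_2,\,1-v_1+5v_2)$, whose linear part has determinant $1$. We conclude that $\mathcal G$ contains the Lozi map

$$H(u)=(u_2,\ 1-u_1-5|u_2|).$$

We recall the standard coding argument for this map. Given $\varepsilon\in\{\pm1\}^{\mathbb Z}$, the rule

$$(v_n)\mapsto\bigl(\varepsilon_n(1-v_{n-1}-v_{n+1})/5\bigr)$$

is a contraction of $[-\frac13,\frac13]^{\mathbb Z}$ in the supremum norm. Its fixed point satisfies $\operatorname{sign}v_n=\varepsilon_n$ and $H(v_{n-1},v_n)=(v_n,v_{n+1})$.

The map $\varepsilon\mapsto(v_{-1},v_0,0,0,0,0)$ is continuous, since the contraction expresses it as a uniform limit of functions of finitely many symbols. It is injective, since $H$ is invertible and the orbit determines all the signs. It therefore conjugates the full two-shift to the restriction of $H$ to a compact invariant set. Lemma 4 transfers this set to $T^p$. ∎
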